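\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{LM}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{df}[thm]{Definition}
\newtheorem{ex}[thm]{Example}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\U}{\mathbb{U}}
\newcommand{\NT}{\mathit{NT}}
\newcommand{\ANT}{\mathit{ANT}}
\newcommand{\UANT}{\mathit{UANT}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\ri}{ri}

\begin{document}
\title{On the Termination of Affine Programs with Convex Semi-Algebraic Guards over the Integers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Termination over the integers of a single-path loop with an integer affine update and a \emph{polyhedral} guard was shown to be decidable by Rebiha, Moura and Matringe under a spectral assumption, and by Hosseini, Ouaknine and Worrell in general. For arbitrary polynomial guards it is undecidable. We prove that it is decidable for every \emph{convex semi-algebraic} guard, with no assumption on the integer update matrix. With degrees counted in unary, the procedure takes exponential time, and polynomial time when the number of variables is fixed. Decidability, though without these time bounds, is also proved when congruences and polynomial disequalities are conjoined to the convex guard. The proof computes a convex semi-algebraic set of asymptotically non-terminating ($\ANT$) values, and shows that every integer $\ANT$ value is congruent, modulo any prescribed integer, to an integer point of this set. It also follows, for convex semi-algebraic guards, that the Zariski closure of the integer $\ANT$ values is a computable finite union of affine subspaces.
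\end{abstract}

\section{Introduction}

The \emph{termination problem} asks whether a program halts on all of its inputs. The \emph{conditional termination problem} asks for a description of inputs on which it does halt. We study both for loops over the \emph{integers} of the form
$$\texttt{while (}x\in G\texttt{) \{}x:=Ax+c\texttt{\}},$$
where $A$ is an $n\times n$ integer matrix, $c$ is an integer vector, and $G\subseteq\R^n$ is the \emph{guard}.

Most earlier work takes $G$ to be a polyhedron. In that setting Tiwari \cite{Tiwari} decided termination over the reals, and Braverman \cite{Braverman} over the rationals and, for homogeneous loops, over the integers. Rebiha, Moura and Matringe \cite{RMM} decided termination of affine loops over $\Z$ under an assumption on the eigenvalues of $A$, by computing the set of \emph{asymptotically non-terminating} ($\ANT$) values. Ouaknine, Sousa Pinto and Worrell \cite{OPW} treated diagonalizable matrices, in exponential space. Finally, Hosseini, Ouaknine and Worrell \cite{HOW} proved decidability for all integer matrices.

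Two natural extensions of this last theorem fail. Termination over $\Z$ is undecidable for guards given by arbitrary polynomial inequalities \cite{XZ}. By a recent result of Karimov, Ouaknine and Worrell \cite{KOWZ}, it is also undecidable when the update is a non-deterministic relation given by linear constraints. We show that, for affine updates, linearity of the guard can nevertheless be dropped, as long as the guard remains convex and semi-algebraic. This covers convex quadratic constraints, second-order cone constraints, linear matrix inequalities, and real projections of the sets they define. The guard need not be closed or bounded, and the individual inequalities describing it need not be convex.

The two obvious reductions to the polyhedral case do not work. If one introduces a new variable for each monomial, the guard becomes linear, but the initial values are confined to a non-convex variety. If one writes a closed convex guard as an intersection of infinitely many half-spaces, an orbit may eventually stay in each of them without ever entering the guard. We therefore do not analyse the inequalities one at a time. We separate the update into a rotation and a scaling, and consider the inputs which eventually satisfy the guard \emph{whatever the phase of the rotation}. We call them \emph{uniformly asymptotically non-terminating} ($\UANT$).

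Our contributions are as follows. In this list $K$ is a convex semi-algebraic guard, and $A$ and $c$ are arbitrary integer data unless stated otherwise.
\begin{description}
\item[\it On static input data analysis\rm:]\mbox{}
\begin{itemize}
\item The $\UANT$ set is a computable convex semi-algebraic subset of the $\ANT$ set (Theorem \ref{generation}).
\item For every $M\geq1$, each integer $\ANT$ value is congruent modulo $M$ to an integer $\UANT$ value (Theorem \ref{approx}).
\end{itemize}
\item[\it On conditional termination analysis\rm:]\mbox{}
\begin{itemize}
\item The $\ANT$ and $\UANT$ sets have the same closure. Its complement is a computable semi-algebraic precondition for termination (Corollary \ref{closure}).
\item The Zariski closure of the integer $\ANT$ values is a computable finite union of rational affine subspaces. If $\det A\neq0$, it is also the Zariski closure of the non-terminating integer inputs (Theorem \ref{zariski}).
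\end{itemize}
\item[\it On decidability of termination over $\Z$\rm:]\mbox{}
\begin{itemize}
\item Termination over $\Z^n$ with guard $K$ is decidable. With degrees in unary, it is decidable in exponential time, and in polynomial time for each fixed $n$ (Theorem \ref{main}). This is the main result.
\item It remains decidable when congruences and polynomial disequalities are conjoined to $K$ (Theorem \ref{extended}). There are analogues for rational updates and for termination over $\Q^n$ (Corollary \ref{rational}).
\end{itemize}
\end{description}

The following program shows where the difficulty lies.

\begin{ex}[Motivating Example]\label{motivation}
Consider the loop
\begin{verbatim}
        while (z >= x*x + 1) {
          (x, y, z) := (2x - y, x + 2y, 5z); }
\end{verbatim}
Each iteration multiplies $x+iy$ by $2+i$. Write $(2+i)^k=a_k+ib_k$. Since $(2+i)^2\equiv-(2+i)\pmod 5$, we have $b_k\equiv\pm1\pmod5$ for $k\geq1$. In particular the argument of $2+i$ is an irrational multiple of $\pi$, and the phases of the rotation are dense in the circle. In the least favourable phase, the guard at step $k$ reads $5^k(z-x^2-y^2)\geq1$. So the $\UANT$ set is $\{z>x^2+y^2\}$.

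This set misses some non-terminating integer inputs. The run from $(2,1,5)$ visits the points $(a_k,b_k,5^k)$ for $k\geq1$, and it is infinite because $5^k-a_k^2=b_k^2\geq1$. All its states lie on the paraboloid $z=x^2+y^2$, and it survives for an arithmetic reason. Our procedure never has to recognize such inputs: by Theorem \ref{approx}, their existence forces that of an integer $\UANT$ value.
\end{ex}

Section \ref{prelim} fixes notation and states the results that we quote. Section \ref{sets} defines the $\UANT$ set, and Section \ref{computation} computes it. Section \ref{termination} proves the main result and its extensions. Section \ref{convexity} shows what fails without convexity. Section \ref{discussion} discusses earlier work, and Section \ref{conclusion} concludes.

\section{Preliminaries}\label{prelim}

A \emph{formula} is a first-order formula over the ordered field $\R$. Its polynomials have integer coefficients unless we say otherwise. A \emph{semi-algebraic} set is given by a quantifier-free formula. The \emph{size} of a formula is its length, with polynomials written as sums of monomials, coefficients in binary and exponents in unary. We write $\ri C$ for the interior of a convex set $C$ relative to its affine hull, and $\U$ for the unit circle in $\C$. Products and powers of tuples are taken coordinatewise, except that $t^v=\prod_i t_i^{v_i}$ when $v$ is an integer vector.

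\subsection{Classification of Loop Programs}

Throughout, $n\geq1$ and $d=n+1$. Except in Corollary \ref{rational}, $A$ and $c$ have integer entries. We put $\varphi(x)=Ax+c$, and denote by $P(A,c,G)$ the loop with update $\varphi$ and guard $G$.

\begin{df}\label{classes}
We distinguish three classes of programs, in increasing order of generality over $\Z^n$.
\begin{description}
\item[\small Polyhedral\rm:] $G$ is given by a conjunction of affine inequalities.
\item[\small Convex\rm:] $G$ is a convex semi-algebraic set $K\subseteq\R^n$.
\item[\small Extended convex\rm:] $G=\{x\in K\cap\Z^n : x\bmod M\in S,\ p(x)\neq0\}$, where $K$ is convex and semi-algebraic, $M\geq1$, $S\subseteq(\Z/M\Z)^n$ and $p\in\Z[X_1,\dots,X_n]$.
\end{description}
\end{df}

Convexity of $K$ is a first-order property, so it can be checked. The single condition $p\neq0$ expresses any combination of disequalities by conjunction and disjunction, through products and sums of squares.

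For a convex program, let $L\geq2$ be the total size of $A$, $c$ and the formula for $K$. We call a quantity \emph{moderate} if it is at most $L^{d^{O(1)}}$, with an absolute implied constant. A moderate quantity raised to a power $d^{O(1)}$ is again moderate. Moderate time is exponential time in general, and polynomial time for fixed $n$.

\subsection{Tools from Geometry and Number Theory}

\begin{thm}[Quantifier elimination; see {\cite[Chapters 13 and 14]{BPR}}]\label{QE}
Every formula with real coefficients is equivalent to a quantifier-free one. For integer coefficients, an equivalent quantifier-free formula with integer coefficients is computable. If the input is prenex, with one block of quantifiers, size $\ell\geq2$ and $\nu\geq2$ variables in all, then the running time and the size of the output are at most $\ell^{\nu^{O(1)}}$. Sentences of this form are decided within the same bound.
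\end{thm}

\begin{thm}[Khachiyan and Porkolab \cite{KP}]\label{KP}
Given a quantifier-free formula of size $\ell\geq2$ defining a convex set $Y\subseteq\R^n$, one can decide whether $Y\cap\Z^n\neq\emptyset$, and if so find a point of it, in time $\ell^{O(n^4)}$.
\end{thm}

\begin{thm}[Kronecker, Masser \cite{Masser}; see {\cite[Section 3]{OPW}} and {\cite[Lemma 4]{Karimov}}]\label{torus}
Let $\omega\in\U^m$ and $\Gamma=\{v\in\Z^m:\omega^v=1\}$. The closure of $\{\omega^k:k\in\N\}$ is the compact group
$$\{t\in\U^m: t^v=1\text{ for all }v\in\Gamma\},$$
and each non-empty open subset of this group contains $\omega^k$ for infinitely many $k\in\N$. If the $\omega_i$ are algebraic, of degree at most $D\geq2$ and naive height at most $H\geq3$, then $\Gamma$ is generated by vectors whose entries have absolute value at most $(D\log H)^{O(m^2)}$.
\end{thm}

\begin{thm}[Khinchin's flatness theorem; see \cite{BLPS}]\label{flatness}
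For each $r\geq1$ there is a constant $w(r)$ with the following property. If a compact convex set $C\subseteq\R^r$ has non-empty interior and contains no point of $\Z^r$, then some non-zero $v\in\Z^r$ satisfies $|v\cdot(x-y)|\leq w(r)$ for all $x,y\in C$.
\end{thm}

We use this theorem for unbounded sets, in the following form.

\begin{cor}\label{flat}
If a non-empty open convex set $C\subseteq\R^r$, $r\geq1$, contains no point of $\Z^r$, then some non-zero linear form with integer coefficients is bounded on $C$, and hence on its closure.
\end{cor}
\begin{proof}
Write $C$ as an increasing union of compact convex sets $C_j$, all containing a fixed ball. Theorem \ref{flatness} gives a vector $v_j$ for each $C_j$. The ball bounds the norms of the $v_j$, so one vector $v$ occurs infinitely often. Then $|v\cdot(x-y)|\leq w(r)$ for all $x,y\in C$.
\end{proof}

An \emph{exponential polynomial} is a sequence $u_k=\sum_\mu q_\mu(k)\mu^k$, where the \emph{bases} $\mu$ are finitely many distinct non-zero complex numbers and $q_\mu\in\C[X]$. If it vanishes for all large $k$, then all the $q_\mu$ are zero.

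\begin{thm}[Skolem, Mahler and Lech; see {\cite[Chapter 2]{EPSW}}]\label{SML}
If no quotient of two distinct bases of an exponential polynomial is a root of unity, then it is either identically zero or has only finitely many zeros in $\N$.
\end{thm}

\subsection{Linear Algebra}\label{algebra}

For $x\in\R^n$ put $\hat x=(x,1)^\top\in\R^d$. In these coordinates $\varphi$ is represented by
$$B=\begin{pmatrix}A&c\\0&1\end{pmatrix}.$$
Let $\lambda_1=1,\lambda_2,\dots,\lambda_m$ be the distinct non-zero eigenvalues of $B$, and put $\lambda_0=0$. Let $\Pi_0,\dots,\Pi_m$ be the projections associated with the decomposition $\C^d=\bigoplus_{i=0}^m\ker(B-\lambda_iI)^d$, where $\Pi_0$ may be zero. For $i\geq1$ put $\rho_i=|\lambda_i|$ and $\omega_i=\lambda_i/\rho_i$, and write $\rho$ and $\omega$ for the resulting $m$-tuples. Let $T\subseteq\U^m$ be the closure of $\{\omega^k:k\in\N\}$.

For $t\in T$, $\kappa\in\R$ and $\eta\in\R^m$ define
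$$R(t)=\Pi_0+\sum_{i=1}^m t_i\Pi_i,\qquad
H(\kappa,\eta)=\sum_{i=1}^m\eta_i\sum_{j=0}^{d-1}\binom{\kappa}{j}(\lambda_i^{-1}B-I)^j\,\Pi_i .$$

\begin{LM}\label{decomposition}
For $t\in T$ and $k\in\N$, the matrices $R(t)$ and $H(k,\rho^k)$ represent affine maps $r_t$ and $h_k$ of $\R^n$. The map $r_t$ depends continuously on $t$, and
$$r_1=\mathrm{id},\qquad r_{st}=r_s\circ r_t,\qquad \varphi^k=h_k\circ r_{\omega^k}\quad\text{for }k\geq d.$$
\end{LM}
\begin{proof}
If $\lambda_{i'}=\overline{\lambda_i}$, then $\Pi_{i'}=\overline{\Pi_i}$ and $\rho_{i'}=\rho_i$. Also $t_{i'}=\overline{t_i}$ on $T$, since this closed condition holds for every $\omega^k$. Hence both matrices are real.

The row vector $e=(0,\dots,0,1)$ satisfies $eB=e$. Therefore $e\Pi_i=0$ for $i\neq1$, and $e\Pi_1=e$. As $t_1=\rho_1=1$, both matrices have last row $e$, so they represent affine maps.

Continuity and the first two identities are clear. For the third, $B^k\Pi_0=0$ when $k\geq d$. For $i\geq1$, the binomial theorem gives
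\[B^k\Pi_i=\rho_i^k\omega_i^k\sum_{j=0}^{d-1}\binom kj(\lambda_i^{-1}B-I)^j\,\Pi_i.\qedhere\]
\end{proof}

\section{The NT, ANT and UANT Sets}\label{sets}

We begin with the two sets used in \cite{RMM}. The second is called the eventually non-terminating set in \cite{Braverman,OPW}.

\begin{df}
For a guard $G\subseteq\R^n$, let
\begin{align*}
\NT(G)&=\{x\in\R^n:\varphi^k(x)\in G\text{ for all }k\geq0\},\\
\ANT(G)&=\{x\in\R^n:\varphi^k(x)\in G\text{ for all large }k\}.
\end{align*}
The program $P(A,c,G)$ \emph{terminates over} a set $X$ if $\NT(G)\cap X=\emptyset$.
\end{df}

\begin{LM}\label{basic}
The program $P(A,c,G)$ terminates over $\Z^n$ if and only if $\ANT(G)\cap\Z^n=\emptyset$. The set $\ANT(G)$ is stable under $\varphi$ and under translation by $\ker A^n$. It is convex if $G$ is convex.
\end{LM}
\begin{proof}
We have $\NT(G)\subseteq\ANT(G)$. Conversely, if $x\in\ANT(G)\cap\Z^n$, then $\varphi^k(x)\in\NT(G)\cap\Z^n$ for large $k$. Stability under $\varphi$ is clear. If $z\in\ker A^n$, then $\varphi^k(x+z)=\varphi^k(x)$ for $k\geq n$. The last assertion holds because each $\varphi^k$ is affine.
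\end{proof}

From now on, until Section \ref{convexity}, $K$ is a convex semi-algebraic set. At step $k\geq d$ the program applies the scaling $h_k$ after the particular rotation $r_{\omega^k}$. The next definition allows every rotation at every step.

\begin{df}\label{uant}
A point $x\in\R^n$ is \emph{uniformly asymptotically non-terminating} if there is $k_0$ such that
$$h_k(r_t(x))\in K\qquad\text{for all }k\geq k_0\text{ and all }t\in T.$$
The set of these points is denoted by $\UANT(K)$.
\end{df}

\begin{LM}\label{inclusion}
The set $\UANT(K)$ is convex and contained in $\ANT(K)$.
\end{LM}
\begin{proof}
Convexity holds because $K$ is convex and the maps $h_k\circ r_t$ are affine. For the inclusion, take $t=\omega^k$ and apply Lemma \ref{decomposition}.
\end{proof}

\section{Computation of UANT Sets for Convex Programs}\label{computation}

We first compute $\UANT(K)$. We then show that it contains the interior of $\ANT(K)$ relative to any affine subspace that is stable under a power of $\varphi$.

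\subsection{A formula for the UANT set}

Complex variables are encoded as pairs of real variables.

\begin{LM}\label{data}
In moderate time one can compute
\begin{enumerate}
\item a quantifier-free formula $E$ in $O(d^3)$ variables whose only solution is the list of the $\lambda_i$, $\lambda_i^{-1}$, $\rho_i$ $(1\leq i\leq m)$ and of the entries of $\Pi_0,\dots,\Pi_m$;
\item a quantifier-free formula defining $T$.
\end{enumerate}
\end{LM}
\begin{proof}
(1) Compute the characteristic polynomial $\chi_B$ and rational boxes isolating its distinct complex roots. This takes polynomial time. The formula $E$ says that $\lambda_i$ is the root of $\chi_B$ in its box, that the next variable is its inverse, that $\rho_i>0$ and $\rho_i^2=|\lambda_i|^2$, and that
$$\sum_{i=0}^m\Pi_i=I,\qquad (B-\lambda_iI)^d\,\Pi_i=0\quad(0\leq i\leq m).$$
These last equations determine the $\Pi_i$, because the sum of the spaces $\ker(B-\lambda_iI)^d$ is direct.

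(2) Since $\omega_i^2=\lambda_i/\overline{\lambda_i}$, the degree of $\omega_i$ and the logarithm of its height are polynomial in $L$. By Theorem \ref{torus}, the relations $\omega^v=1$ are generated by those whose entries lie below a moderate bound. As $m\leq d$, the number of vectors $v$ below this bound is moderate. For each of them, $\omega^v=1$ is expressed with the help of $E$ by an existential sentence of moderate size in $O(d^3)$ variables. Theorem \ref{QE} decides it in moderate time. The group $T$ is defined by the equations $|t_i|^2=1$, and $t^v=1$ for the vectors $v$ that pass this test. Negative exponents are moved to the other side of each equation.
\end{proof}

For a subset $T'\subseteq T$ defined by a formula with real coefficients, let $\Phi_{T'}(x,\kappa,\eta)$ be the statement
\begin{quote}
for all $t\in T'$, the first $n$ coordinates of $\operatorname{Re}\big(H(\kappa,\eta)R(t)\hat x\big)$ form a point of $K$.
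\end{quote}
It is a first-order formula with real coefficients. By Lemma \ref{decomposition},
\begin{equation}\label{phi}
\Phi_{T'}(x,k,\rho^k)\iff h_k(r_t(x))\in K\text{ for all }t\in T'.
\end{equation}
Only positive numbers are raised to the power $k$ on the left, so nothing oscillates. The next lemma makes this precise. Apart from the time bound, it is essentially \cite[Lemma 11]{Karimov}.

\begin{LM}\label{signs}
Let $\Psi(x,\kappa,\eta)$ be a quantifier-free formula with real coefficients.
\begin{enumerate}
\item For each $x\in\R^n$, the truth value of $\Psi(x,k,\rho^k)$ is constant for large $k$.
\item Suppose that $\Psi$ has integer coefficients and moderate size. Then a quantifier-free formula for the set of $x$ at which this value is ``true'' is computable in moderate time. For $x\in\Q^n$, one can also compute an index from which the truth value is constant.
\end{enumerate}
\end{LM}
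\begin{proof}
Let $Q=\sum_{j,\alpha}a_{j,\alpha}(x)\kappa^j\eta^\alpha$ be a polynomial occurring in $\Psi$. Grouping the exponents $\alpha$ by the value $\mu=\rho^\alpha>0$, we get
$$Q(x,k,\rho^k)=\sum_{(\mu,j)}b_{\mu,j}(x)\,k^j\mu^k,\qquad b_{\mu,j}=\sum_{\alpha:\,\rho^\alpha=\mu}a_{j,\alpha}.$$
List the pairs $(\mu,j)$ in decreasing lexicographic order, and let $b_1,\dots,b_s$ be the corresponding coefficients. If all the $b_i(x)$ vanish, so does $Q(x,k,\rho^k)$. Otherwise $Q(x,k,\rho^k)$ has, for large $k$, the sign of the first non-zero $b_i(x)$. This proves (1).

In (2), the $b_i$ have integer coefficients. To find them we only have to compare the numbers $\rho^\alpha$. Each comparison takes moderate time, by Lemma \ref{data}(1) and Theorem \ref{QE}. We may assume that all atoms of $\Psi$ have the form $Q>0$. Replace each such atom by
$$\bigvee_{i=1}^s\big(b_1(x)=\dots=b_{i-1}(x)=0\ \wedge\ b_i(x)>0\big).$$
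The result defines the required set, and its size is polynomial in that of $\Psi$.

Finally, let $x$ be rational. The quotient of any later term by the first non-zero term has the form $\beta k^j\theta^k$, with $\beta$ rational and $\theta>0$ algebraic. Either $\theta<1$, or $\theta=1$ and $j<0$. We can therefore compute an index from which all these quotients are smaller than $1/s$ in absolute value. From that index on, the sign of $Q(x,k,\rho^k)$ is constant. Take the largest of these indices over all $Q$.
\end{proof}

\begin{thm}\label{generation}
For a convex program $P(A,c,K)$, the set $\UANT(K)$ is a convex semi-algebraic subset of $\ANT(K)$, and a quantifier-free formula for it is computable in moderate time. Given a rational point of $\UANT(K)$, one can compute an index $k_0$ as in Definition \ref{uant}.
\end{thm}
\begin{proof}
Write $\Phi_T$ as follows: for all values of the variables of $E$, all $t$ and all $x'\in\R^n$, if $E$ holds, $t\in T$, and $x'$ consists of the first $n$ coordinates of $\operatorname{Re}(H(\kappa,\eta)R(t)\hat x)$, then $x'\in K$. Clear the denominators of the binomial coefficients. By Lemma \ref{data}, we obtain in moderate time a universal formula with integer coefficients and $O(d^3)$ variables. Theorem \ref{QE} turns it into a quantifier-free formula $\Psi$, again in moderate time.

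By \eqref{phi}, $x\in\UANT(K)$ if and only if $\Psi(x,k,\rho^k)$ holds for all large $k$. The theorem follows from Lemmas \ref{signs}(2) and \ref{inclusion}.
\end{proof}

\subsection{Interior ANT values}

Definition \ref{uant} involves all rotations. The next lemma shows that it is enough to control the small ones.

\begin{LM}\label{local}
Let $\Delta$ be the convex hull of finitely many points of $\ANT(K)$, and let $y\in\R^n$. If $r_t(y)\in\Delta$ for all $t$ in some neighbourhood of $1$ in $T$, then $y\in\UANT(K)$.
\end{LM}
\begin{proof}
There is $k_1\geq d$ such that, for $k\geq k_1$, the map $\varphi^k$ sends each of the given points into $K$. By convexity, $\varphi^k(\Delta)\subseteq K$ for $k\geq k_1$. Choose $\varepsilon>0$ such that $r_t(y)\in\Delta$ whenever $t\in T$ and $\|t-1\|_\infty<2\varepsilon$. Cover the compact group $T$ by finitely many sets
$$T_s=\{t\in T:\|t-s\|_\infty<\varepsilon\},\qquad s\in T.$$

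Fix one of them. By Theorem \ref{torus}, $\omega^k\in T_s$ for infinitely many $k\geq k_1$. For such a $k$ and any $t\in T_s$, we have $\|t\omega^{-k}-1\|_\infty=\|t-\omega^k\|_\infty<2\varepsilon$. Lemma \ref{decomposition} then gives
$$h_k(r_t(y))=\varphi^k\big(r_{t\omega^{-k}}(y)\big)\in\varphi^k(\Delta)\subseteq K.$$
So $\Phi_{T_s}(y,k,\rho^k)$ holds for infinitely many $k$. By Theorem \ref{QE} and Lemma \ref{signs}(1), it holds for all large $k$. Since the cover is finite, $\Phi_T(y,k,\rho^k)$ holds for all large $k$.
\end{proof}

\begin{prop}\label{interior}
Let $N\geq1$, and let $W\subseteq\R^n$ be an affine subspace with $\varphi^N(W)\subseteq W$. Every point $y$ in the interior of $\ANT(K)\cap W$ relative to $W$ belongs to $\UANT(K)$.
\end{prop}
\begin{proof}
The linear span $\widehat W$ of $\{\hat x:x\in W\}$ is stable under $B^N$. On the generalized eigenspace of $B^N$ for an eigenvalue $\mu$, the matrix $R(\omega^N)$ acts as the scalar $\mu/|\mu|$ if $\mu\neq0$, and as $1$ if $\mu=0$. Thus it is a linear combination of the spectral projections of $B^N$, and hence a polynomial in $B^N$. Both matrices are real, so the polynomial can be taken real. It follows that $R(\omega^N)$ maps $\widehat W$ into itself, that is, $r_{\omega^N}(W)\subseteq W$.

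Let $T^{(N)}$ be the closure of $\{\omega^{Nk}:k\in\N\}$. By composition and continuity, $r_t(W)\subseteq W$ for all $t\in T^{(N)}$. By Theorem \ref{torus}, $T^{(N)}$ is a closed subgroup of $T$. Its cosets $\omega^jT^{(N)}$, $0\leq j<N$, cover $T$. It therefore has finite index, and so it is open in $T$.

Choose a simplex $\Delta\subseteq\ANT(K)\cap W$ that is a neighbourhood of $y$ in $W$. The map $t\mapsto r_t(y)$ is continuous from $T^{(N)}$ to $W$ and sends $1$ to $y$. Hence $r_t(y)\in\Delta$ on a neighbourhood of $1$ in $T$, and Lemma \ref{local} applies.
\end{proof}

A first consequence concerns conditional termination.

\begin{cor}\label{closure}
For a convex program,
$$\ri\ANT(K)\subseteq\UANT(K)\subseteq\ANT(K).$$
Hence $\ANT(K)$ and $\UANT(K)$ have the same closure, which is a computable semi-algebraic set. The program terminates over the complement of this closure, which differs from the complement of $\ANT(K)$ by a set of Lebesgue measure zero.
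\end{cor}
\begin{proof}
We may assume $\ANT(K)\neq\emptyset$. By Lemma \ref{basic}, this set is convex and its affine hull is stable under $\varphi$. Proposition \ref{interior} with $N=1$ gives the first inclusion. A convex set has the same closure as its relative interior, and its boundary has measure zero. The closure is computable by Theorems \ref{generation} and \ref{QE}, and it contains $\NT(K)$.
\end{proof}

\begin{ex}
The interior and the closure of the $\ANT$ set do not determine termination over $\Z$. The map $\varphi(x,y)=(1-x-y,\,x)$ permutes the points $(0,0)$, $(1,0)$, $(0,1)$ cyclically. If $K$ is the open or the closed triangle with these vertices, then $\ANT(K)=K$. The program terminates over $\Z^2$ in the first case and not in the second. This is why Proposition \ref{interior} allows small subspaces and powers of $\varphi$.
\end{ex}

\section{Termination over $\Z$ for Convex and Extended Convex Programs}\label{termination}

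\subsection{Integer UANT values and convex programs}

To apply Proposition \ref{interior} we need interior points that are integral. We look for them in the convex hull of an integer orbit. The use of the flatness theorem for this purpose is due to Hosseini, Ouaknine and Worrell \cite{HOW}. The version below also prescribes a residue class.

\begin{prop}\label{hull}
Let $N$ be the least common multiple of the orders of the roots of unity among $\lambda_1,\dots,\lambda_m$. For $x\in\Z^n$ put
$$x_k=\varphi^{Nk}(x),\qquad C=\conv\{x_k:k\geq0\}+\ker A^n,$$
and let $W$ be the affine hull of $C$. Then $\varphi^N(W)\subseteq W$, and for every $M\geq1$ the set $\ri C$ contains an integer point $y\equiv x\pmod M$.
\end{prop}
\begin{proof}
The vector space $V=W-x$ is spanned by $\ker A^n$ and the integer vectors $x_k-x$. It is stable under $A^N$, because $A^N(x_k-x)=x_{k+1}-x_1$. Since $\varphi^N(x)=x_1\in W$, we get $\varphi^N(W)\subseteq W$. Also $V$ is spanned by rational vectors, so $\Lambda=V\cap\Z^n$ is a lattice of full rank in $V$.

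If $V=0$, take $y=x$. Otherwise, suppose that $\ri C$ does not meet $x+M\Lambda$. Apply Corollary \ref{flat} to $\ri C-x$, in a basis of $M\Lambda$. We obtain a non-zero linear form $f$ on $V$ which is bounded on $C-x$ and takes integer values on $M\Lambda$. Multiplying it by $M$, we may assume that it takes integer values on $\Lambda$. As $C-x$ contains the subspace $\ker A^n$, the form $f$ vanishes on that subspace. Moreover,
$$u_k=f(x_k-x)$$
is a bounded sequence of integers with $u_0=0$. We show that it is constant.

Extend $f$ to a real linear form on $\R^n$, and put $\hat f(z,s)=f(z)-sf(x)$. Then $u_k=\hat f(B^{Nk}\hat x)$. By the Cayley--Hamilton theorem, each block of $d$ consecutive terms determines the next term. Only finitely many blocks occur, so there is $e\geq1$ with $u_{k+e}=u_k$ for all large $k$.

The form $\hat f$ vanishes on $\ker B^d=\ker A^n\times\{0\}$. This subspace is stable under $B$ and contains $\Pi_0\hat x$, so $\Pi_0\hat x$ contributes nothing to any $u_k$. Consequently
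$$u_k=\sum_\mu q_\mu(k)\mu^k\qquad\text{for all }k\geq0,$$
where $\mu$ ranges over the distinct numbers among $\lambda_1^N,\dots,\lambda_m^N$. Eventual periodicity gives the polynomial identities $\mu^eq_\mu(X+e)=q_\mu(X)$.

Suppose $q_\mu\neq0$. Comparing leading coefficients gives $\mu^e=1$. Then $q_\mu$ is periodic, hence constant. Also $\mu=\lambda_i^N$ where $\lambda_i$ is a root of unity, so $\mu=1$ by the choice of $N$. Thus $u_k$ is constant, and $u_k=0$ for all $k\geq0$. The form $f$ therefore vanishes on a spanning set of $V$, which is a contradiction.
\end{proof}

\begin{thm}\label{approx}
Let $P(A,c,K)$ be a convex program. For every $x\in\ANT(K)\cap\Z^n$ and every $M\geq1$, there is $y\in\UANT(K)\cap\Z^n$ with $y\equiv x\pmod M$.
\end{thm}
\begin{proof}
Take $N$, $C$, $W$ and $y$ from Proposition \ref{hull}. By Lemma \ref{basic}, $C\subseteq\ANT(K)$. As $y\in\ri C$, it lies in the interior of $\ANT(K)\cap W$ relative to $W$. Proposition \ref{interior} gives $y\in\UANT(K)$.
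\end{proof}

We now come to the main result.

\begin{thm}\label{main}
Let $A$ be any $n\times n$ integer matrix, let $c\in\Z^n$, and let $K\subseteq\R^n$ be convex and semi-algebraic. Then $P(A,c,K)$ terminates over $\Z^n$ if and only if
$$\UANT(K)\cap\Z^n=\emptyset .$$
This is decidable in time $L^{(n+1)^{O(1)}}$, where $L$ is the size of the input with degrees in unary. In particular it is decidable in exponential time, and in polynomial time for each fixed $n$.

If the program does not terminate over $\Z^n$, one can also compute a non-terminating integer input. No time bound is asserted for this last step.
\end{thm}
\begin{proof}
By Lemma \ref{inclusion} and Theorem \ref{approx}, $\ANT(K)$ contains an integer point exactly when $\UANT(K)$ does. With Lemma \ref{basic}, this gives the criterion.

Theorem \ref{generation} computes a formula for the convex set $\UANT(K)$ in moderate time. Theorem \ref{KP} then decides, again in moderate time, whether this set contains an integer point $y$, and finds one if it does. In that case compute $k_0\geq d$ for $y$ by Theorem \ref{generation}. For $k\geq k_0$ we have $\varphi^k(y)=h_k(r_{\omega^k}(y))\in K$. Hence $\varphi^{k_0}(y)\in\NT(K)\cap\Z^n$.
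\end{proof}

\subsection{The Zariski closure of the integer ANT values}

Theorem \ref{main} used Theorem \ref{approx} only for $M=1$. The other moduli allow us to find all polynomial equations satisfied by the integer $\ANT$ values. Zariski closures are taken in $\R^n$.

\begin{LM}\label{congruence}
Let $X,X'\subseteq\Z^n$. Suppose that, for every $M\geq1$, each point of $X$ is congruent modulo $M$ to a point of $X'$. Then $X$ lies in the Zariski closure of $X'$.
\end{LM}
\begin{proof}
Take a real polynomial vanishing on $X'$, and expand its coefficients in a basis of their span over $\Q$. This writes it as a real linear combination of integer polynomials vanishing on $X'$. At a point of $X$, the value of each of these is divisible by every $M$, and so is zero.
\end{proof}

\begin{LM}\label{static}
Let $Y\subseteq\R^n$ be convex and semi-algebraic. The Zariski closure of $Y\cap\Z^n$ is a finite union of rational affine subspaces, and these can be computed.
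\end{LM}
\begin{proof}
We use induction on $n$, the case $n=0$ being trivial. Note first that induction handles $Y\cap W$ for any proper rational affine subspace $W$. Indeed, $W\cap\Z^n$ is either empty or the image of $\Z^r$, $r<n$, under a computable injective integer affine map, and we can pull $Y$ back along this map.

By Theorem \ref{KP}, we either find that $Y\cap\Z^n$ is empty, and stop, or find one of its points. Let $W$ be the affine hull of the integer points found so far, given by equations $a_j\cdot x=b_j$ with integer coefficients. Apply Theorem \ref{KP} to the convex sets $Y\cap\{a_j\cdot x>b_j\}$ and $Y\cap\{a_j\cdot x<b_j\}$. A new point raises the dimension of $W$, so after finitely many rounds $W$ is the affine hull of $Y\cap\Z^n$. If $W\neq\R^n$, we conclude by induction.

Suppose $W=\R^n$, so that $Y$ has non-empty interior. The set
$$Y^*=\{v\in\R^n: x\mapsto v\cdot x\text{ is bounded on }Y\}$$
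is a vector space, and Theorem \ref{QE} gives a quantifier-free formula for it. Applying Theorem \ref{KP} to the sets $Y^*\cap\{v_i>0\}$, we decide whether it contains a non-zero integer vector $v$.

If it does, use Theorem \ref{QE} to find an integer $\beta$ with $|v\cdot x|\leq\beta$ on $Y$. The hyperplanes $v\cdot x=j$, for integers $|j|\leq\beta$, cover $Y\cap\Z^n$, and we conclude by induction.

If it does not, let $z\in\Z^n$ and $M\geq1$. By Corollary \ref{flat}, the interior of $(Y-z)/M$ contains an integer point. So $Y$ contains an integer point congruent to $z$ modulo $M$. By Lemma \ref{congruence}, the Zariski closure of $Y\cap\Z^n$ contains $\Z^n$, and hence equals $\R^n$.
\end{proof}

\begin{thm}\label{zariski}
For a convex program $P(A,c,K)$, the Zariski closure of $\ANT(K)\cap\Z^n$ is a computable finite union of rational affine subspaces. If $\det A\neq0$, it equals the Zariski closure of $\NT(K)\cap\Z^n$, and so one can then decide whether only finitely many integer inputs are non-terminating.
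\end{thm}
\begin{proof}
By Theorem \ref{approx} and Lemmas \ref{inclusion} and \ref{congruence}, the sets $\ANT(K)\cap\Z^n$ and $\UANT(K)\cap\Z^n$ have the same Zariski closure. Theorem \ref{generation} and Lemma \ref{static} give the first assertion.

Let $\det A\neq0$, and let $X$ be the Zariski closure of $\NT(K)\cap\Z^n$. Then $\varphi$ is an affine bijection with $\varphi(X)\subseteq X$. The descending chain of Zariski closed sets $\varphi^k(X)$ is eventually constant, so $\varphi(X)=X$. Each integer $\ANT$ value has an iterate in $X$, and therefore lies in $X$. The reverse inclusion of closures follows from $\NT(K)\subseteq\ANT(K)$. Finally, a set is finite exactly when its Zariski closure is.
\end{proof}

\subsection{Extended convex programs}

We first describe the inputs which eventually satisfy the two additional parts of an extended convex guard.

\begin{LM}\label{extra}
Let $M$, $S$ and $p$ be as in Definition \ref{classes}. One can compute $S^*\subseteq(\Z/M\Z)^n$ and $q\in\Z[X_1,\dots,X_n]$ such that, for every $x\in\Z^n$,
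\begin{enumerate}
\item $\varphi^k(x)\bmod M\in S$ for all large $k$ if and only if $x\bmod M\in S^*$;
\item $p(\varphi^k(x))\neq0$ for all large $k$ if and only if $q(x)\neq0$.
\end{enumerate}
\end{LM}
\begin{proof}
The map $\varphi$ acts on the finite set $(\Z/M\Z)^n$. Let $S^*$ be the set of classes whose orbit ends in a cycle contained in $S$. This gives (1).

For (2), we may assume $p\neq0$. Let $e$ be the number of roots of unity in the number field $F=\Q(\lambda_1,\dots,\lambda_m)$, which is computable. For $0\leq a<e$ and $j\geq0$ put
$$p_{a,j}=p\circ\varphi^{d+a+ej}.$$
Fix $x$ and $a$. The sequence $j\mapsto p_{a,j}(x)$ is an exponential polynomial whose bases have the form $\mu^e$, with $\mu$ a product of some of $\lambda_1,\dots,\lambda_m$, repetitions allowed. If a quotient $(\mu/\mu')^e$ of two bases is a root of unity, then $\mu/\mu'$ is a root of unity in $F$, so the quotient is $1$. By Theorem \ref{SML}, the sequence is identically zero or has finitely many zeros.

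The polynomials $p_{a,j}$ are the successive images of $p_{a,0}$ under the linear operator $g\mapsto g\circ\varphi^e$. This operator acts on the space of polynomials of degree at most $\deg p$, which has dimension $D=\binom{n+\deg p}{n}$. By the Cayley--Hamilton theorem, the sequence is identically zero if its first $D$ terms are zero. So we may take
\[q=\prod_{a=0}^{e-1}\ \sum_{j=0}^{D-1}p_{a,j}^2.\qedhere\]
\end{proof}

\begin{thm}\label{extended}
Termination over $\Z^n$ is decidable for extended convex programs.
\end{thm}
\begin{proof}
By Lemmas \ref{basic} and \ref{extra}, the program fails to terminate if and only if some $x\in\ANT(K)\cap\Z^n$ satisfies
\begin{equation}\label{open}
x\bmod M\in S^*\qquad\text{and}\qquad q(x)\neq0.
\end{equation}
Given such an $x$, apply Theorem \ref{approx} with the modulus $M'=M(|q(x)|+1)$. We get $y\in\UANT(K)\cap\Z^n$ with $y\equiv x\pmod M$ and $q(y)\equiv q(x)\not\equiv0\pmod{M'}$. So $y$ also satisfies \eqref{open}. Since $\UANT(K)\subseteq\ANT(K)$, the program fails to terminate if and only if some integer point of $\UANT(K)$ satisfies \eqref{open}.

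For each class in $S^*$, choose a representative $s\in\Z^n$ and form the convex semi-algebraic set
$$Y_s=\{z\in\R^n:s+Mz\in\UANT(K)\}.$$
Lemma \ref{static} computes affine subspaces whose union is the Zariski closure of $Y_s\cap\Z^n$. The program terminates if and only if, for every $s$, the polynomial $q(s+Mz)$ vanishes identically on each of these subspaces. This is checked by substituting rational parametrizations.
\end{proof}

Rational updates reduce to integer ones.

\begin{cor}\label{rational}
Let $A$ and $c$ have rational entries.
\begin{enumerate}
\item For an extended convex guard $G\subseteq\Z^n$, it is decidable whether some $x$ satisfies $\varphi^k(x)\in G$ for all $k\geq0$. (Here a run stops if it leaves $\Z^n$.)
\item For a guard $\{x\in K:p(x)\neq0\}$, with $K$ convex and semi-algebraic and $p$ an integer polynomial, termination over $\Q^n$ is decidable.
\end{enumerate}
\end{cor}
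\begin{proof}
(1) Let $\Lambda=\{v\in\Z^d:B^kv\in\Z^d\text{ for all }k\geq0\}$. Let $\chi$ be the product, with multiplicities, of those monic irreducible factors of $\chi_B$ over $\Q$ that lie in $\Z[X]$. The matrix $B$ acts on the free abelian group $\Lambda$ with a monic integer characteristic polynomial dividing $\chi_B$. By Gauss's lemma this polynomial divides $\chi$. Hence
$$\Lambda=\{v\in\Z^d:\chi(B)v=0,\ B^kv\in\Z^d\text{ for }0\leq k<d\},$$
where the inclusion from right to left follows by dividing $X^k$ by $\chi$ in $\Z[X]$.

So the set $\{x:\hat x\in\Lambda\}$ of points with integral orbit is given by a linear Diophantine system. It is either empty, and the answer is negative, or equal to $\iota(\Z^r)$ for a computable injective integer affine map $\iota$. It is stable under $\varphi$, so $\iota^{-1}\circ\varphi\circ\iota$ is an integer affine map of $\Z^r$. The points of $\Z^r$ that $\iota$ sends into $G$ form an extended convex guard. Apply Theorem \ref{extended}, or test a single fixed point if $r=0$.

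(2) We may assume $p\neq0$. Let $\delta>0$ be a common denominator of the entries of $A$ and $c$. Represent $x\in\Q^n$ as $y/s$ with $(y,s)\in\Z^{n+1}$ and $s>0$. The update becomes the integer map $(y,s)\mapsto(\delta Ay+s\delta c,\ \delta s)$. The guard becomes the convex semi-algebraic set $\{s>0,\ y/s\in K\}$, together with the disequality $s^{\deg p}p(y/s)\neq0$. Apply Theorem \ref{extended}.
\end{proof}

\section{Guards Not Satisfying the Convexity Assumption}\label{convexity}

Definition \ref{uant} makes sense for any semi-algebraic guard, but the criterion of Theorem \ref{main} may then fail.

\begin{ex}
Conjoin the equation $z=x^2+y^2$ to the guard of Example \ref{motivation}. The input $(2,1,5)$ is still non-terminating. A $\UANT$ value would have to satisfy both $z=x^2+y^2$ and $z>x^2+y^2$, so there is none.
\end{ex}

Nor can the disequality in Theorem \ref{extended} be replaced by an inequality, even a quadratic one. This is a standard consequence of the undecidability of Hilbert's tenth problem (compare \cite{Jeroslow,XZ}), which we include only to mark the limit of the theorem.

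\begin{prop}
Termination over $\Z^n$, with $n$ part of the input, is undecidable for guards $\{x\in K:p(x)\geq0\}$, with $K$ convex and semi-algebraic and $\deg p=2$. This holds already for the identity update.
\end{prop}
\begin{proof}
By introducing new variables and using $2ab=(a+b)^2-a^2-b^2$, any Diophantine equation can be turned into a system of affine equations and of equations $y_i=x_i^2$. Let $K$ be defined by the affine equations and the inequalities $y_i\geq x_i^2$, and let $p=\sum_i(x_i^2-y_i)$. The integer points of the guard are exactly the integer solutions of the system. With the identity update, the loop terminates if and only if there are none. This is undecidable \cite{Mat}.
\end{proof}

\section{Discussion}\label{discussion}

\subsubsection*{Related work\rm:}

The decidability theorem of \cite{RMM} concerns polyhedral programs. In our notation, it assumes that whenever $\rho_i=\rho_j$, either both or neither of $\omega_i$ and $\omega_j$ is a root of unity. Under this assumption the $\ANT$ set is described there as a semi-linear set. For polyhedral programs with diagonalizable $A$, the paper \cite{OPW} computes a convex semi-algebraic set having the same algebraic points as the $\ANT$ set. The closest earlier result is that of \cite{HOW}, which decides termination of all polyhedral programs; see also the survey \cite{survey}. These three decidability statements are special cases of Theorem \ref{main}. Unlike \cite{RMM,OPW}, we do not decide whether a given integer point is an $\ANT$ value. In our generality that question contains the Ultimate Positivity Problem for linear recurrence sequences.

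For non-linear guards, the positive results that we know of concern real or real algebraic inputs. They include those of Xia and Zhang \cite{XZ} under an additional hypothesis, of Hark, Frohn and Giesl \cite{HFG} for classes of triangular loops, and of Neumann, Ouaknine and Worrell \cite{NOW} for compact guards. For non-deterministic loops given by linear constraints, termination is decidable over $\R$ and $\Q$ \cite{KOWR} and undecidable over $\Z$ \cite{KOWZ}. We know of no earlier decision procedure over $\Z$ for convex semi-algebraic guards with arbitrary affine updates. The case of the identity update is the theorem of Khachiyan and Porkolab \cite{KP}.

\subsubsection*{Ideas taken from prior work\rm:}
\begin{itemize}
\item The reduction to eventual behaviour appears in \cite{Braverman,RMM}. Both \cite{RMM} and \cite{OPW} finish by applying Theorem \ref{KP} to a convex set of witnesses.
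\item Proposition \ref{hull} adapts the flatness argument of \cite{HOW}.
\item Enlarging an orbit by the whole group of rotations is the idea behind the trajectory cones of Almagor, Chistikov, Ouaknine and Worrell \cite{ACOW}. Karimov \cite{Karimov} develops the decomposition into a rotation and a scaling as a general method. He combines Kronecker's theorem with eventual constancy of signs to decide robust safety, which concerns open neighbourhoods of a bounded initial set. Lemmas \ref{decomposition} and \ref{signs} belong to this method, and Lemma \ref{local} uses the same combination.
\end{itemize}

\subsubsection*{The main contributions\rm:}
\begin{itemize}
\item Theorem \ref{approx} shows that, for a convex semi-algebraic guard, requiring the guard to hold in all phases loses no residue class of integer $\ANT$ values. It rests on Proposition \ref{interior}, which replaces the analysis of dominant terms of individual linear inequalities.
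\item Theorems \ref{main} and \ref{extended} extend decidability over $\Z$ from polyhedral programs to convex and extended convex programs.
\item Theorem \ref{zariski} computes the Zariski closure of the integer $\ANT$ values of a convex program, without deciding membership in the $\ANT$ set.
\end{itemize}

\section{Conclusions}\label{conclusion}

Termination over the integers is decidable for loops with an integer affine update and a convex semi-algebraic guard. It amounts to the absence of integer points in one computable convex semi-algebraic set, and with degrees in unary this can be tested in polynomial time in each fixed dimension. The integer points of that set represent every residue class of integer $\ANT$ values, which lets us add congruences and disequalities to the guard. One additional non-convex quadratic inequality makes the problem undecidable.

We have not shown that the exponential bound of Theorem \ref{main} is optimal, and we have not bounded the running time for extended convex programs. The exact complexity of both problems is left open.

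\end{document}
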